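# Escape Directions of Noncoercive Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

### A Characterization in Infinite Dimensional Spaces

**Abstract** If an equilibrium problem has no solution, the least-norm solutions of its restrictions to growing balls tend to infinity. We ask which sets occur as the set of weak\* cluster points of their directions. We answer this for pseudomonotone problems in the dual of a separable Banach space with a weak\* uniformly rotund norm, a setting that includes all separable uniformly convex spaces. If the recession set of the problem is $R$, the sets that occur are exactly the nonempty weak\* compact subsets of $R\cap\mathrm{cl}^{w^*}N(R)$. Here $N(R)$ consists of the unit vectors $u$ that have least norm in $u+R$.

As an application, we determine when a nonzero limit direction must exist. For convex minimization in Hilbert space, this happens exactly when $R$ has nonempty interior in a closed subspace of finite codimension. In $L_p$ with $p\neq2$, even a cone with nonempty interior is not enough.

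**Keywords** Equilibrium problem · Asymptotic analysis · Recession cone · Duality mapping

## 1 Introduction

Let $X$ be a real normed space, $\sigma$ a Hausdorff topology weaker than the norm topology, $K\subseteq X$ and $\psi:K\times K\to\mathbb R$. Following Blum and Oettli [5], we consider the equilibrium problem

$$(EP)\qquad\text{find }\bar x\in K\text{ with }\psi(\bar x,y)\ge0\text{ for every }y\in K,$$

and write $S(\psi,K)$ for its solution set. The choice $\psi(x,y)=f(y)-f(x)$ gives the minimization of $f$ over $K$.

For unbounded $K$, a standard approach is to solve the problem on the truncations $K_n:=\{x\in K:\|x\|\le n\}$ and to study the directions in which the solutions leave; see [2, 4, 9]. Fakhar, Hajisharifi and Soltani [7] extended the quasi-convex asymptotic function of [11] to infinite dimensions. They used it to define a recession set $R^E_\sigma$, recalled in Section 2, and proved the following result.

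**Theorem 1** [7, Theorem 2] *Suppose that the closed unit ball is sequentially $\sigma$-compact, $K$ is $\sigma$-closed, every $S(\psi,K_n)$ is nonempty and $\sigma$-closed, and $\psi$ satisfies condition $(K_\sigma)$. If $R^E_\sigma\subseteq\{0\}$, then $(EP)$ has a solution.*

Condition $(K_\sigma)$ is needed because unit vectors may $\sigma$-converge to zero. It says that every unbounded sequence of truncated solutions has a subsequence that can be replaced by points at least as good, whose directions have a nonzero $\sigma$-limit in the asymptotic cone of $K$. Its version for minimization, called $(K^m_\sigma)$ in [7], asks for a nonzero limit direction of the truncated minimizers themselves.

The proof of Theorem 1 places the limit directions in $R^E_\sigma$, and it has to assume that one of them is nonzero. This suggests two questions.

* Given the recession set $R$, which subsets of $R$ can be the set of limit directions?
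* For which $R$ is a nonzero limit direction guaranteed?

The earlier results that we know give necessary conditions, special cases or single examples. In finite dimensions, Ji, Dudík, Schapire and Telgarsky [12] constructed a convex function whose truncated minimizers have no limiting direction. Nguyen [13] identified the directions selected by a linear perturbation when the objective has a uniform expansion at infinity. For the related problem of iterating a nonexpansive map in Hilbert space, Bauschke, Douglas and Moursi [3] found a cone containing all limit directions. Ryu [15] obtained further necessary conditions, a planar example with several limit directions, and an example in which the directions converge weakly to zero. Like the examples in [12, 15], our construction changes direction on widely separated scales.

We answer the first question completely for pseudomonotone problems, under a rotundity assumption on the norm. The answer depends on the norm as well as on $R$. We answer the second for convex minimization in Hilbert space, and we show that in other spaces it is tied to the weak continuity of the duality mapping.

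Section 2 fixes the setting. Section 3 introduces the escape set and gives necessary conditions. Section 4 contains the main result, Theorem 2. Section 5 treats convex minimization and condition $(K^m_\sigma)$.

## 2 Preliminaries

From now on $E$ is a separable real Banach space, $X=E^*$, and $\sigma$ is the weak\* topology. The pairing is $\langle a,x\rangle$ for $a\in E$ and $x\in X$. Closed unit balls and unit spheres are denoted by $B$ and $S$, with the space as a subscript. If $(c_i)$ is dense in $B_E$, then

$$|x|_\sigma:=\sum_{i\ge1}2^{-i}|\langle c_i,x\rangle|$$

is a norm, dominated by $\|\cdot\|$, that induces $\sigma$ on bounded sets. In particular, $B_X$ is $\sigma$-compact and metrizable. Throughout, we assume that the norm is weak\* uniformly rotund.

**Assumption $(U_\sigma)$** If $x_n,y_n\in B_X$ and $\|x_n+y_n\|\to2$, then $x_n-y_n\xrightarrow{\sigma}0$.

This holds in every separable uniformly convex space, where $\sigma$ is the weak topology. Every separable $E$ can be renormed so that it holds [6, Chapter II]. It implies strict convexity, so every nonempty $\sigma$-closed convex set has exactly one element of least norm.

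The $\sigma$-asymptotic cone $C^\infty_\sigma$ of $C\subseteq X$ is the set of $\sigma$-limits of sequences $x_k/t_k$ with $x_k\in C$ and $t_k\to+\infty$. We use two standard facts, recalled in [7, Proposition 1]. If $C$ is $\sigma$-closed and convex and $x\in C$, then

$$C^\infty_\sigma=\{u:x+tu\in C\text{ for all }t>0\}.$$

For a family of such sets with a common point, the asymptotic cone of the intersection is the intersection of the asymptotic cones.

For a $\sigma$-closed convex cone $R$, put

$$R^+:=\{a\in E:\langle a,z\rangle\ge0\text{ for all }z\in R\}.$$

A set $D\subseteq R^+$ *determines* $R$ if $R=\{x:\langle b,x\rangle\ge0\text{ for all }b\in D\}$. By the bipolar theorem, every dense subset of $R^+$ determines $R$.

As in [7], we write $[f\le\lambda]$ for a sublevel set and define

$$f^{\sigma g}(u):=\inf\{\lambda:u\in[f\le\lambda]^\infty_\sigma\},\qquad R^E_\sigma:=\{u\in K^\infty_\sigma:(-\psi(\cdot,y))^{\sigma g}(u)\le0\text{ for all }y\in K\}.$$

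**Definition 1** The problem $(\psi,K)$ belongs to the class $\mathcal P$ if $K$ is nonempty, $\sigma$-closed and convex, and for all $x,y\in K$:

* $\psi(x,x)=0$;
* $\psi(x,y)\le0$ implies $\psi(y,x)\ge0$, that is, $-\psi$ is pseudomonotone;
* $\psi(\cdot,y)$ is quasi-concave and $\sigma$-upper semicontinuous.

These are the hypotheses of [7, Corollary 3] without $(K_\sigma)$. They hold for $\psi(x,y)=f(y)-f(x)$ whenever $f:K\to\mathbb R$ is quasi-convex and $\sigma$-lower semicontinuous ($\sigma$-lsc). In that case we write $R(f)$ for $R^E_\sigma$.

We consider only those $n$ for which $K_n\ne\emptyset$.

**Lemma 1** *Let $(\psi,K)\in\mathcal P$, and put $T(y):=\{x\in K:\psi(x,y)\ge0\}$ and $C_n:=\bigcap_{y\in K_n}T(y)$. The sets $C_n$ are decreasing, $\sigma$-closed and convex, and*

$$S(\psi,K_n)=C_n\cap nB_X\ne\emptyset,\qquad S(\psi,K)=\bigcap_nC_n,\qquad R^E_\sigma=\bigcap_{y\in K}T(y)^\infty_\sigma=\bigcap_n(C_n)^\infty_\sigma .$$

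*Proof* Nonemptiness is proved as in [7, Corollary 1(v)]. If $x\in\mathrm{co}\{y_1,\dots,y_m\}$ and $\psi(x,y_i)<0$ for every $i$, then $\psi(y_i,x)>0$ for every $i$. Quasi-concavity would give $\psi(x,x)>0$. Thus every convex combination of points $y_i\in K_n$ lies in one of the $\sigma$-compact sets $T(y_i)\cap K_n$. By Fan's lemma [8], the sets $T(y)\cap K_n$, $y\in K_n$, have a common point.

For every $\varepsilon>0$, the $\sigma$-closed convex set $[-\psi(\cdot,y)\le\varepsilon]$ contains $y$. The intersection of these sets is $T(y)$. Hence $(-\psi(\cdot,y))^{\sigma g}(u)\le0$ if and only if $u\in T(y)^\infty_\sigma$. The remaining assertions follow from the definitions and the intersection formula. ∎

In particular, $R^E_\sigma$ is a $\sigma$-closed convex cone. For convex $f$, the set $R(f)$ is the usual recession cone of $f$.

## 3 The Escape Set

We now introduce the set to be characterized and the set that will describe it.

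**Definition 2** Let $(\psi,K)\in\mathcal P$ have no solution, and let $x_n$ be the least-norm element of $S(\psi,K_n)$. The *escape set* $\mathcal L(\psi)$ is the set of $\sigma$-cluster points of $x_n/\|x_n\|$. For a minimization problem we write $\mathcal L(f)$.

**Definition 3** For a $\sigma$-closed convex cone $R\subseteq X$, put

$$N(R):=\{u\in S_X:\|u+z\|\ge1\text{ for all }z\in R\},\qquad\Gamma(R):=R\cap\mathrm{cl}^\sigma N(R).$$

**Proposition 1** *Let $(C_n)$ be a decreasing sequence of nonempty $\sigma$-closed convex sets with empty intersection. Let $x_n$ be the least-norm element of $C_n$, and put $R=\bigcap_n(C_n)^\infty_\sigma$. Then $\|x_n\|\to\infty$, the vectors $x_n/\|x_n\|$ belong to $N(R)$, and their $\sigma$-cluster points form a nonempty $\sigma$-compact subset of $\Gamma(R)$.*

*In particular, every escape set $\mathcal L(\psi)$ is a nonempty $\sigma$-compact subset of $\Gamma(R^E_\sigma)$.*

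*Proof* The norms $\|x_n\|$ are nondecreasing. If they were bounded, a $\sigma$-cluster point of $(x_n)$ would lie in every $C_n$. Since $x_n+R\subseteq C_n$, we have $x_n/\|x_n\|\in N(R)$ once $x_n\neq0$.

The cluster set is nonempty and compact because $B_X$ is $\sigma$-compact. By the definition of the asymptotic cone, it lies in every $(C_m)^\infty_\sigma$. The last assertion follows from Lemma 1. ∎

Convexity of the objective adds a topological restriction.

**Proposition 2** *Let $K$ be nonempty, $\sigma$-closed and convex, and let $f:K\to\mathbb R$ be convex, $\sigma$-lsc and without a minimizer. Then $f$ has a unique minimizer $x_n$ on $K_n$, and $\|x_n\|=n$. The vectors $u_n=x_n/n$ satisfy $\|u_n+u_{n+1}\|\ge2-1/n$, and $\mathcal L(f)$ is $\sigma$-connected.*

*Proof* A minimizer on $K_n$ of norm less than $n$ would be a local, hence global, minimizer on $K$. So $\|x_n\|=n$, and strict convexity of the norm gives uniqueness.

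The convex set $[f\le f(x_n)]$ contains $x_n$ and $x_{n+1}$, and it misses the open ball of radius $n$. Thus $\|x_n+x_{n+1}\|\ge2n$, which gives the stated inequality. By $(U_\sigma)$, $|u_{n+1}-u_n|_\sigma\to0$. In a compact metric space, a sequence whose steps tend to zero has a connected cluster set. ∎

The next two approximation properties will allow us to reverse Proposition 1.

**Lemma 2** *Let $R$ be a $\sigma$-closed convex cone.*

(i) *For $u\in N(R)$ and $0<\varepsilon<1$, there is $a\in R^+\cap S_E$ with $\langle a,u\rangle>1-\varepsilon$.*

(ii) *Let $F\subseteq R^+$ be finite and let $u_n\xrightarrow{\sigma}v\in R$. Then there are $u_n'\in X$ with $\|u_n'-u_n\|\to0$ and $\langle b,u_n'\rangle\ge0$ for all $b\in F$.*

*Proof* (i) Strictly separate the $\sigma$-compact ball $(1-\varepsilon)B_X$ from the $\sigma$-closed convex set $u+R$. This gives $a\in S_E$ with $\langle a,u+z\rangle>1-\varepsilon$ for all $z\in R$. Since $R$ is a cone, $a\in R^+$.

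(ii) Define $A:X\to\mathbb R^F$ by $Ax=(\langle b,x\rangle)_{b\in F}$. Let $V$ be a linear right inverse of $A$ on the finite dimensional space $A(X)$, and put $u_n'=u_n-VA(u_n-v)$. Then $Au_n'=Av\ge0$, and $A(u_n-v)\to0$. ∎

*Example 1* (i) In a Hilbert space $H$, expanding $\|u+tz\|^2$ gives $N(R)=R^+\cap S_H$. Hence $\Gamma(R)\subseteq R\cap R^+\cap B_H$, and any two escape directions have a nonnegative inner product.

(ii) For the self-dual cone $R=\{x\in\ell_2:x_0\ge(\sum_{i\ge1}x_i^2)^{1/2}\}$, we get $\Gamma(R)=\{x\in B_{\ell_2}:x_0\ge1/\sqrt2\}$.

(iii) For the positive cone $R$ of $\ell_p$, $1<p<\infty$, we have $N(R)=R\cap S_{\ell_p}$ and $\Gamma(R)=R\cap B_{\ell_p}$.

## 4 Realization Results

We first show how to build a problem whose truncated solutions follow a given sequence of directions.

**Definition 4** Let $R$ be a $\sigma$-closed convex cone. A sequence $(w_k,a_k)$ with $w_k\in S_X$ and $a_k\in R^+\cap S_E$ is *admissible* for $R$ if:

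* (A1) $\langle a_k,w_k\rangle\to1$;
* (A2) $\langle a_j,w_k\rangle\ge0$ whenever $j\le k$;
* (A3) the set of those $b\in R^+$ for which $\langle b,w_k\rangle\ge0$ for all large $k$ determines $R$.

It is *linked* if, in addition, $\|w_{k+1}-w_k\|\to0$.

**Proposition 3** *Let $(w_k,a_k)$ be admissible for $R$, and let $L$ be the set of $\sigma$-cluster points of $(w_k)$. There are Lipschitz $\sigma$-lsc functions $f,g:X\to(0,\infty)$, both with infimum $0$, such that $f$ is convex, $g$ is quasi-convex, and*

$$R(f)=R(g)=R,\qquad\mathcal L(g)=L\subseteq\mathcal L(f).$$

*If the sequence is linked, then $\mathcal L(f)=L$.*

*Proof* After discarding finitely many terms, we may assume that $\theta_k:=\langle a_k,w_k\rangle\ge1/2$. Take a countable dense subset of the set in (A3) and rescale its elements into $B_E$. List them as $(b_k)$, inserting zeros where necessary, so that $\langle b_j,w_k\rangle\ge0$ for $j\le k$. The $b_k$ determine $R$. Put

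$$r_k=10^{k^2},\qquad s_0=0,\qquad s_m=4\sum_{k=1}^mr_kw_k.$$

Then $r_{k+1}\ge1000\,r_k$ and $\|s_k\|\le5r_k$ for $k\geq1$. In particular, $\|s_{k-1}\|\le r_k$ and $\|s_{k-1}\|=o(r_k)$. Define

$$f(x)=\sup_{k\ge1}\,2^{-k}\max\Big\{1-\frac{\langle a_k,x\rangle}{r_k},\ -1-\frac{\langle b_k,x\rangle}{r_k}\Big\}.$$

This function is finite, convex, $1$-Lipschitz and $\sigma$-lsc. It is positive, because $\langle a_k,x\rangle<r_k$ for large $k$. For $\lambda>0$, the inequality $f(x)\le\lambda$ means that, for every $k$,

$$\langle a_k,x\rangle\ge r_k(1-2^k\lambda),\tag{1}$$

$$\langle b_k,x\rangle\ge-r_k(1+2^k\lambda).\tag{2}$$

When $[f\le\lambda]$ is nonempty, let $y(\lambda)$ be its least-norm element. When $y(\lambda)\ne0$, put $u(\lambda)=y(\lambda)/\|y(\lambda)\|$.

*Step 1: test points.* Let $m\ge3$, $\lambda\ge2^{-m-1}$, $l\in\{m-2,m-1\}$ and $0\le\rho\le2r_m$. Put $z=s_l+\rho w_m$, so that $\|z\|\le3r_m$. We claim that $z$ satisfies (2) for all $k$, and (1) for $k\le l$ and for $k\ge m+2$.

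If $k\le m$, then $z-s_{\min\{l,k-1\}}$ is a nonnegative combination of vectors $w_j$ with $j\ge k$. Hence $\langle b_k,z\rangle\ge-r_k$. If moreover $k\le l$, then (A2) gives

$$\langle a_k,z\rangle\ge4r_k\theta_k-\|s_{k-1}\|\ge r_k.$$

If $k>m$, then $\|z\|\le r_k/4$. This gives (2). It also gives (1) for $k\ge m+2$, since the right side of (1) is then at most $-r_k$.

*Step 2: the levels in $I_m:=[\tfrac58\,2^{-m},\tfrac78\,2^{-m}]$.* For $\lambda\in I_m$, put $d=r_m(1-2^m\lambda)$, which lies in $[r_m/8,3r_m/8]$. Apply Step 1 with

$$l=m-1,\qquad\rho=(d+\|s_{m-1}\|)/\theta_m.$$

Then $\langle a_m,z\rangle\ge d$, which is (1) for $k=m$. For $k=m+1$, the right side of (1) is at most $-r_{m+1}/4\le-\|z\|$. So $f(z)\le\lambda$. As $m\to\infty$, we obtain, uniformly in $\lambda\in I_m$,

$$d\le\langle a_m,y(\lambda)\rangle\le\|y(\lambda)\|\le\|z\|\le(1+o(1))\,d.\tag{3}$$

Therefore $\|u(\lambda)+w_m\|\ge\langle a_m,u(\lambda)+w_m\rangle\to2$ uniformly. By $(U_\sigma)$,

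$$\sup_{\lambda\in I_m}|u(\lambda)-w_m|_\sigma\to0.\tag{4}$$

We have also shown that $\inf f=0$. By (1) and (2), the asymptotic cone of each $[f\le\lambda]$, $\lambda>0$, consists of the vectors on which all $a_k$ and $b_k$ are nonnegative. This cone is $R$, so $R(f)=R$.

*Step 3: all levels, in the linked case.* If the sequence is linked, then

$$\delta_m:=\min_{|k-m|\le1}\langle a_k,w_m\rangle\to1.$$

For $\lambda\in J_m:=[2^{-m-1},2^{-m}]$, put

$$d=\max_{k\in\{m-1,m\}}r_k(1-2^k\lambda)\in[r_{m-1}/2,\ r_m/2].$$

For large $m$, apply Step 1 with $l=m-2$ and $\rho=(d+\|s_{m-2}\|)/\delta_m$. Then $\langle a_k,z\rangle\ge d$ for $k=m-1,m,m+1$. The right side of (1) is nonpositive for $k=m+1$, so $f(z)\le\lambda$.

Since $\|s_{m-2}\|=o(r_{m-1})$, we get $\|y(\lambda)\|\le(1+o(1))d$ uniformly on $J_m$. Also, $\langle a_k,y(\lambda)\rangle\ge d$ for some $k\in\{m-1,m\}$. Testing with this $a_k$ shows that $\|u(\lambda)+w_m\|\to2$ uniformly. Hence

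$$\sup_{\lambda\in J_m}|u(\lambda)-w_m|_\sigma\to0.\tag{5}$$

*Step 4: the escape set of $f$.* Let $\phi_n$ be the minimum of $f$ on $nB_X$. Then $\phi_n\to0$, and the least-norm minimizer on $nB_X$ is $y(\phi_n)$.

Take $n=r_m/4$ with $m$ large. The $m$-th term in the definition of $f$ gives $\phi_n\ge\frac34\,2^{-m}$. Applying (3) with $\lambda=\frac{13}{16}\,2^{-m}$ gives $\phi_n\le\frac{13}{16}\,2^{-m}$. Thus

$$\phi_{r_m/4}\in\mathrm{int}\,I_m\quad\text{for all large }m.\tag{6}$$

By (4) and (6), $L\subseteq\mathcal L(f)$. In the linked case, (5) gives the reverse inclusion.

*Step 5: the function $g$.* Let $\chi(\lambda)$ be the Lebesgue measure of $[0,\lambda]\cap\bigcup_{m\geq1}I_m$, and put $g=\chi\circ f$. The function $\chi$ is nondecreasing and Lipschitz, it is positive on $(0,\infty)$, and $\chi(0)=0$. So $g$ is positive, Lipschitz, quasi-convex and $\sigma$-lsc, with infimum $0$.

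For small $\lambda>0$, let $\hat\lambda$ be the largest number with $\chi(\hat\lambda)=\chi(\lambda)$. Then $[g\le\chi(\lambda)]=[f\le\hat\lambda]$, and hence $R(g)=R$. Moreover, $\hat\lambda\in\bigcup_mI_m$ and $\hat\lambda\to0$ as $\lambda\to0$. We have $\hat\lambda=\lambda$ on the interior of each $I_m$.

For large $n$, the least-norm minimizer of $g$ on $nB_X$ is $y(\hat\phi_n)$. Now (4) and (6) give $\mathcal L(g)=L$. ∎

We can now state the main result.

**Theorem 2** *Let $R\subseteq X$ be a $\sigma$-closed convex cone and let $L\subseteq X$. The following are equivalent.*

(i) *There is an unsolvable problem $(\psi,K)\in\mathcal P$ with $R^E_\sigma=R$ and $\mathcal L(\psi)=L$.*

(ii) *There is a Lipschitz, quasi-convex, $\sigma$-lsc function $g:X\to\mathbb R$, bounded below and without a minimizer, with $R(g)=R$ and $\mathcal L(g)=L$.*

(iii) *$L$ is a nonempty $\sigma$-compact subset of $\Gamma(R)$.*

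*Proof* Clearly (ii) implies (i), and (i) implies (iii) by Proposition 1.

Assume (iii). Choose a sequence $(v_k)$ in $L$ that takes each value in a countable $\sigma$-dense subset of $L$ infinitely often. Choose $(b_k)$ dense in $R^+$. We construct $(w_k,a_k)$ by induction.

At stage $k$, take $u_n\in N(R)$ with $u_n\xrightarrow{\sigma}v_k$. Apply Lemma 2(ii) with

$$F=\{a_1,\dots,a_{k-1},b_1,\dots,b_k\}.$$

For sufficiently large $n$, the vector $w_k=u_n'/\|u_n'\|$ satisfies

$$\langle b,w_k\rangle\ge0\ \ (b\in F),\qquad\|w_k-u_n\|<\frac1{4k},\qquad|w_k-v_k|_\sigma<\frac1k.$$

By Lemma 2(i), there is $a_k\in R^+\cap S_E$ with $\langle a_k,u_n\rangle>1-\frac1{4k}$. Then $\langle a_k,w_k\rangle>1-\frac1{2k}$.

The resulting sequence is admissible for $R$, and the $\sigma$-cluster set of $(w_k)$ is $L$. Proposition 3 gives (ii). ∎

*Example 2* By Example 1(iii), every nonempty weakly compact subset of the positive part of $B_{\ell_p}$ is the escape set of a problem whose recession set is the positive cone. This includes $\{0\}$ and the two-point set $\{0,e_1\}$. For the cone in Example 1(ii), every escape direction has norm at least $1/\sqrt2$, and this bound is attained.

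A single convex problem can display all the possible directions.

**Corollary 1** *If $\Gamma(R)\ne\emptyset$, there is a Lipschitz convex $\sigma$-lsc function $f$ on $X$, without a minimizer, such that $R(f)=R$ and $\mathcal L(f)=\Gamma(R)$. In particular, $\Gamma(R)$ is $\sigma$-connected.*

*Proof* Take $L=\Gamma(R)$ in the preceding proof. Proposition 3 gives $\Gamma(R)\subseteq\mathcal L(f)$, and Proposition 1 gives equality. Connectedness follows from Proposition 2. ∎

Theorem 2 also shows exactly when the recession set alone guarantees a solution.

**Corollary 2** *For a $\sigma$-closed convex cone $R$, the following are equivalent.*

(i) *Every problem in $\mathcal P$ with $R^E_\sigma=R$ has a solution.*

(ii) *$\Gamma(R)=\emptyset$.*

(iii) *$R$ is a subspace of finite codimension.*

*Proof* The equivalence of (i) and (ii) is contained in Theorem 2. Under (iii), the quotient map onto $X/R$ is $\sigma$-continuous, and so is $\mathrm{dist}(\cdot,R)$. This distance equals $1$ on $N(R)$, which gives (ii).

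Suppose that (iii) fails. If $R$ is not a subspace, take $z\in R\setminus(-R)$ and put $C_n=nz+R$. If $R$ is a subspace of infinite codimension, take linearly independent $b_j\in R^+$ whose span is dense in $R^+$, and put

$$C_n=\{x:\langle b_j,x\rangle=j\|b_j\|\text{ for }j\le n\}.$$

In both cases the $C_n$ are nonempty and decreasing, their intersection is empty, and $\bigcap_n(C_n)^\infty_\sigma=R$. By Proposition 1, $\Gamma(R)\ne\emptyset$. ∎

## 5 Application in Optimization

Consider

$$(MP)\qquad\text{minimize }f(x)\text{ over }x\in K.$$

In this section, a *convex problem* is an instance of $(MP)$ that satisfies the hypotheses of Proposition 2. In particular, it has no solution.

For a problem without a solution, condition $(K^m_\sigma)$ of [7, Theorem 3] says the following: along some subsequence of radii, minimizers on $K_n$ can be chosen whose directions have a nonzero $\sigma$-limit. By the uniqueness in Proposition 2,

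$$\text{a convex problem satisfies }(K^m_\sigma)\iff\mathcal L(f)\ne\{0\}.$$

We shall use a continuous form of Proposition 3.

**Lemma 3** (i) *If $L\subseteq X$ is nonempty, $\sigma$-compact and $\sigma$-connected, there is a norm-continuous curve $v:[1,\infty)\to\mathrm{co}(L)$ whose $\sigma$-cluster set as $t\to\infty$ is $L$.*

(ii) *Let $w:[1,\infty)\to S_X$ be norm-continuous, and let $a(t)\in R^+\cap S_E$ satisfy*

$$\langle a(t),w(t)\rangle=1,\qquad\langle a(t),w(t')\rangle\ge0\quad(t\le t').$$

*Suppose that $R$ is determined by a set of functionals $b\in R^+$, each of which is nonnegative at $w(t)$ for all large $t$. Then the $\sigma$-cluster set of $w$ is the escape set of a Lipschitz convex problem on $X$ with $R(f)=R$.*

*Proof* (i) For each $i$, connectedness gives a finite chain in $L$ that is $1/i$-dense and has steps at most $1/i$, both with respect to $|\cdot|_\sigma$. It can start at the end of the previous chain. Concatenate these chains and interpolate linearly.

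(ii) Choose $t_k\uparrow\infty$ so that the norm oscillation of $w$ on $[t_k,t_{k+1}]$ tends to zero. Then $(w(t_k),a(t_k))$ is admissible and linked, and $(w(t_k))$ has the same cluster set as $w$. Apply Proposition 3. ∎

Call a closed convex cone $R$ in a Hilbert space *thick* if its closed span has finite codimension and $R$ has nonempty interior in that span.

**Theorem 3** *Let $R$ be a closed convex cone in a separable Hilbert space $H$.*

(i) *If $R$ is thick, there is $c>0$ such that every escape direction of every problem in $\mathcal P$ with $R^E_\sigma=R$ has norm at least $c$.*

(ii) *If $R$ is not thick, then $\Gamma(R)=R\cap R^+\cap B_H$. The escape sets of convex problems with $R(f)=R$ are then exactly the nonempty, weakly compact, weakly connected subsets of this set.*

*Consequently, $(K^m_\sigma)$ holds for all convex problems with recession cone $R$ if and only if $R$ is thick.*

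*Proof* We first show that $R$ is thick if and only if $R^+$ contains no weakly null sequence of unit vectors. This is essentially the conical case of the theory of well-positioned sets of Adly, Ernst and Théra [1]. Let $Y$ be the closed span of $R$, and let $P_C$ denote the metric projection onto $C$.

If $R$ is thick and $z+\delta B_Y\subseteq R$, then $\langle q,z\rangle\ge\delta\|P_Yq\|$ for all $q\in R^+$. A weakly null unit sequence satisfies $\|P_Yq_n\|\to1$, so it cannot lie in $R^+$.

Conversely, suppose that there is no such sequence. Then $Y^\perp\subseteq R^+$ is finite dimensional. Put $z=\sum2^{-k}z_k$, where $(z_k)$ is dense in $R\cap B_H$. The only $q\in R^+\cap Y$ with $\langle q,z\rangle=0$ is $q=0$. Hence there is $\delta>0$ with

$$\langle q,z\rangle\ge\delta\|q\|\qquad(q\in R^+\cap Y),$$

since otherwise weak compactness would produce a weakly null unit sequence in $R^+$. The bipolar theorem in $Y$ gives $z+\delta B_Y\subseteq R$.

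(i) By Example 1(i) and this equivalence, the weakly compact set $\Gamma(R)$ does not contain $0$. The norm is therefore bounded away from zero on it. Apply Proposition 1.

(ii) Necessity follows from Propositions 1 and 2 and Example 1(i). For sufficiency, let $(u_n)$ be a weakly null unit sequence in $R^+$, and let $(b_k)$ be dense in $R^+$. We choose unit vectors $q_k\in R^+$ such that

$$|q_k|_\sigma<1/k,\qquad\langle q_j,q_k\rangle\ge0,\qquad\langle b_j,q_k\rangle\ge0\qquad(j\le k).$$

At stage $k$, let $G\subseteq R^+$ be the convex cone generated by $q_1,\dots,q_{k-1},b_1,\dots,b_k$. The vector $u_n+P_G(-u_n)$ belongs to $R^+$ and has a nonnegative inner product with every element of $G$. Since $G$ is finite dimensional, $\|P_G(-u_n)\|\to0$. Normalizing this vector for large $n$ gives $q_k$.

Let $q(t)$ be the piecewise linear curve with $q(k)=q_k$. It is weakly null and satisfies $\|q(t)\|\ge1/\sqrt2$.

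Now let $L\subseteq R\cap R^+\cap B_H$ be nonempty, weakly compact and weakly connected, and take $v(t)$ from Lemma 3(i). We have $\langle v(t),q(t)\rangle\ge0$ and $\|v(t)\|\le1$. So there is a unique $\mu(t)\in[0,\sqrt2]$ for which

$$w(t):=v(t)+\mu(t)q(t)$$

is a unit vector. The quadratic formula shows that $\mu$ is continuous.

The curve $w$ lies in $R^+$ and has weak cluster set $L$. Since $v(t)\in R\cap R^+$, we have $\langle w(t),w(t')\rangle\ge0$ for all $t,t'$, and $\langle b_j,w(t)\rangle\ge0$ for $t\ge j$. Lemma 3(ii), with $a(t)=w(t)$, realizes $L$.

Taking $L$ to be a singleton gives the formula for $\Gamma(R)$. Taking $L=\{0\}$ gives a convex problem that violates $(K^m_\sigma)$. ∎

For thick cones in infinite dimensions, we do not determine which connected subsets of $\Gamma(R)$ come from convex problems. The next example shows that not all of them do.

*Example 3* In $\ell_2$, write $x=(x_0,x')$ and let $R=\{x:x_0\ge\|x'\|_\infty\}$. Then $R^+=\{x:x_0\ge\|x'\|_1\}$. The point $v=e_0/\sqrt2$ is the weak limit of $(e_0+e_n)/\sqrt2$, so $v\in\Gamma(R)$. By Theorem 2, $\{v\}$ is the escape set of a quasi-convex problem.

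Suppose that it were the escape set of a convex problem with recession cone $R$. The directions $u_n\in R^+\cap S_{\ell_2}$ would converge weakly to $v$. By Proposition 2 and the parallelogram law, $\|u_{n+1}-u_n\|\to0$. Moreover,

$$\|u_n'\|_2\to1/\sqrt2,\qquad\limsup_n\|u_n'\|_1\le1/\sqrt2.$$

The inequality $\|u_n'\|_2^2\le\|u_n'\|_1\|u_n'\|_\infty$ then gives $\|u_n'\mp e_{i_n}/\sqrt2\|_2\to0$ for suitable signs and indices $i_n\ge1$. Since the steps tend to zero, $i_n$ is eventually constant. This contradicts the weak convergence to $v$.

Outside Hilbert space, the effect of an interior point of $R$ depends on the norm.

**Theorem 4** *The following are equivalent.*

(i) *$0\notin\mathcal L(\psi)$ for every unsolvable problem in $\mathcal P$ whose recession set has nonempty norm interior.*

(ii) *The same holds for all Lipschitz convex problems on $X$.*

(iii) *If $a_n\in S_E$, $u_n\in S_X$, $\langle a_n,u_n\rangle=1$ and $u_n\xrightarrow{\sigma}0$, then $a_n\to0$ weakly.*

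*Proof* Clearly (i) implies (ii).

Suppose that (iii) fails. After passing to a subsequence, there are $z\in X$ and $\delta>0$ with $\langle a_n,z\rangle\ge\delta$ for all $n$. The cone

$$R=\{x:\langle a_n,x\rangle\ge0\text{ for all }n\}$$

contains $z+\delta B_X$. For $x\in R$ we have $\|u_n+x\|\ge\langle a_n,u_n+x\rangle\ge1$. Thus $u_n\in N(R)$ and $0\in\Gamma(R)$. By Corollary 1, (ii) fails.

Suppose that (i) fails, for a recession set $R\supseteq z+\delta B_X$. By Proposition 1, there is a $\sigma$-null sequence $(v_n)$ in $N(R)$. Lemma 2(i) gives $a_n\in R^+\cap S_E$ with $\langle a_n,v_n\rangle\to1$. Choose $u_n\in S_X$ with $\langle a_n,u_n\rangle=1$. Then $\|u_n+v_n\|\to2$, so $u_n\xrightarrow{\sigma}0$ by $(U_\sigma)$. However, $\langle a_n,z\rangle\ge\delta$, and so (iii) fails. ∎

In a smooth reflexive space, (iii) says that the duality mapping is weakly sequentially continuous at zero. This property is closely related to Opial's condition; see [10, 14]. It holds in $\ell_p$ for $1<p<\infty$, since there $a_n=|u_n|^{p-1}\operatorname{sgn}u_n$ coordinatewise. Thus, in $\ell_p$, every convex problem whose recession cone has nonempty interior satisfies $(K^m_\sigma)$.

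In $L_p$ this conclusion fails, and so does the restriction on angles in Example 1(i). Our proof starts from an asymmetric two-valued function, as does Opial's example in [14].

**Theorem 5** *Let $X=L_p[0,1]$, where $1<p<\infty$ and $p\ne2$.*

(i) *There is a Lipschitz convex problem on $X$ whose recession cone has nonempty interior and for which $\mathcal L(f)=\{0\}$. In particular, it violates $(K^m_\sigma)$.*

(ii) *There are a subspace $R$ isometric to $L_p[0,1]$ and a number $\kappa>0$ with the following property. Every nonempty, weakly compact, weakly connected subset of $\kappa B_R$ is the escape set of a Lipschitz convex problem on $X$ with $R(f)=R$.*

In (ii) the objective is invariant under all translations by elements of $R$. Its limit directions can nevertheless fill a circle, or a whole ball of $R$, centred at the origin.

*Proof* Put $j(x)=|x|^{p-1}\operatorname{sgn}x$. Let $\Omega$ be a probability space generated by a uniform variable $\tau\in[0,1)$ and events $A_1,A_2,\dots$ of probability $1/3$, all independent. Define

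$$\xi_i=c\,(2\cdot1_{A_i}-1_{A_i^c}),\qquad\eta_i=c'\,(2^{1/(p-1)}1_{A_i}-1_{A_i^c}).$$

Then $\mathbb E\xi_i=0$ and $\mathbb Ej(\eta_i)=0$. Since $p\ne2$, the constants $c,c'$ and their signs can be chosen so that

$$\|\xi_i\|_p=\|\eta_i\|_p=1,\qquad\alpha:=\mathbb Ej(\xi_i)>0,\qquad\kappa:=\mathbb E\eta_i>0.$$

For $t\ge1$, put $\xi(t)=\xi_{\lfloor t+\tau\rfloor}$ and $\eta(t)=\eta_{\lfloor t+\tau\rfloor}$. These are norm-continuous curves in the unit sphere of $L_p(\Omega)$. The indices $\lfloor t+\tau\rfloor$ and $\lfloor t'+\tau\rfloor$ agree with probability $(1-|t-t'|)^+$. By independence,

$$\mathbb E[j(\xi(t))\,\xi(t')]=\mathbb E[j(\eta(t))\,\eta(t')]=(1-|t-t'|)^+.\tag{7}$$

If $t\ge n+1$, the conditional means of $\xi(t)$ and $\eta(t)$ given $\tau,A_1,\dots,A_n$ are $0$ and $\kappa$, respectively.

Both $L_p(\Omega)$ and $L_p([0,2]\times\Omega)$ are isometric to $L_p[0,1]$, so we may work in these spaces.

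(i) In $L_p(\Omega)$, take $w(t)=\xi(t)$ and $a(t)=j(\xi(t))$, and put

$$R=\{x:\langle a(t),x\rangle\ge0\text{ for all }t\geq1\}.$$

This cone contains the ball of radius $\alpha$ about the constant function $1$. Functions of $\tau$ and finitely many $A_i$ are dense in the dual space, so $w(t)\to0$ weakly. By (7), Lemma 3(ii) applies, with the $a(t)$ themselves as the determining functionals.

(ii) In $L_p([0,2]\times\Omega)$, let $R$ consist of the functions that depend only on $s\in[0,2]$ and vanish for $s>1$. Given $L\subseteq\kappa B_R$, take $v(t)$ from Lemma 3(i), and put

$$\mu(t)=\big(1-\|v(t)/\kappa\|^p\big)^{1/p},\qquad h(t)=\kappa^{-1}v(t)+\mu(t)1_{(1,2]}.$$

Then $h$ is a continuous curve in the unit sphere of $L_p[0,2]$. After slowing down the parametrization of $v$, we may assume that $\|h(t)-h(t')\|\le1$ whenever $|t-t'|\le1$. For such $t,t'$ we have $\langle j(h(t)),h(t')\rangle\ge0$. Define

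$$w(t)=\kappa^{-1}v(t)\,\eta(t)+\mu(t)1_{(1,2]}\,\xi(t),\qquad a(t)=j(w(t)).$$

The curve $w$ is norm-continuous, $w(t)$ and $a(t)$ are unit vectors, and $\langle a(t),w(t)\rangle=1$. Since $\mathbb Ej(\eta(t))=0$, the functional $a(t)$ annihilates $R$. By (7),

$$\langle a(t),w(t')\rangle=(1-|t-t'|)^+\,\langle j(h(t)),h(t')\rangle\ge0.$$

If a functional $b$ depends only on $s,\tau,A_1,\dots,A_n$, then

$$\langle b,w(t)\rangle=\langle b,v(t)\rangle\qquad(t\ge n+1).$$

Such functionals are dense in the dual space. Hence $w(t)-v(t)\to0$ weakly, and $w$ has weak cluster set $L$.

Taking conditional expectations shows that the functionals of this form that annihilate $R$ are dense in $R^\perp=R^+$. They therefore determine $R$, and each of them vanishes at $w(t)$ for all large $t$. Lemma 3(ii) completes the proof. ∎

## References

1. Adly, S., Ernst, E., Théra, M.: Well-positioned closed convex sets and well-positioned closed convex functions. J. Global Optim. 29, 337–351 (2004)
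2. Baiocchi, C., Buttazzo, G., Gastaldi, F., Tomarelli, F.: General existence theorems for unilateral problems in continuum mechanics. Arch. Ration. Mech. Anal. 100, 149–189 (1988)
3. Bauschke, H.H., Douglas, G.R., Moursi, W.M.: On a result of Pazy concerning the asymptotic behaviour of nonexpansive mappings. J. Fixed Point Theory Appl. 18, 297–307 (2016)
4. Bertsekas, D.P., Tseng, P.: Set intersection theorems and existence of optimal solutions. Math. Program. 110, 287–314 (2007)
5. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Student 63, 123–145 (1994)
6. Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
7. Fakhar, F., Hajisharifi, H.R., Soltani, Z.: Noncoercive and noncontinuous equilibrium problems: existence theorem in infinite dimensional spaces. arXiv:2301.13759 (2023)
8. Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. 142, 305–310 (1961)
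9. Flores-Bazán, F.: Existence theorems for generalized noncoercive equilibrium problems: the quasi-convex case. SIAM J. Optim. 11, 675–690 (2000)
10. Gossez, J.-P., Lami Dozo, E.: Some geometric properties related to the fixed point theory for nonexpansive mappings. Pacific J. Math. 40, 565–573 (1972)
11. Hadjisavvas, N., Lara, F., Martínez-Legaz, J.E.: A quasiconvex asymptotic function with applications in optimization. J. Optim. Theory Appl. 180, 170–186 (2019)
12. Ji, Z., Dudík, M., Schapire, R.E., Telgarsky, M.: Gradient descent follows the regularization path for general losses. Conference on Learning Theory (2020). arXiv:2006.11226
13. Nguyen, V.: Attainment boundaries and escape rates in asymptotically conic optimization. arXiv:2608.10341 (2026)
14. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. 73, 591–597 (1967)
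15. Ryu, E.K.: Cosmic divergence, weak cosmic convergence, and fixed points at infinity. J. Fixed Point Theory Appl. 20 (2018). arXiv:1709.02838
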